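# Kolmogorov Numberings and the Density of Identifiable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Freivalds showed that every Kolmogorov numbering admits an infinite class of functions whose minimal programs can be identified in the limit. We ask what proportion of all recursive functions can be identified when functions are counted in the order of their minimal programs.

We prove that every Kolmogorov numbering has a class of positive lower density with no infinite identifiable subclass. This holds even for behaviorally correct identification with any fixed finite number of anomalies. Hence there is a constant $\gamma>0$, depending only on the numbering, such that every machine and every finite team fails on at least a $\gamma$ fraction of the functions at all sufficiently large sizes. For single machines we determine, up to a constant factor, how long a program must be to beat this bound at a given size or beyond.

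We also prove that minimality costs nothing in upper density. In every Kolmogorov numbering, explanatory and minimal identification have the same supremum of upper densities. This supremum lies strictly between 0 and 1, and suitable numberings bring it arbitrarily close to either end. For lower density the two criteria can differ.

## 1 Introduction

Suppose that a machine reads the values $f(0),f(1),\ldots$ of a recursive function and conjectures a program after each value. It **Ex**-*identifies* $f$ if its conjectures converge to a program for $f$ [Gol67, BB75]. It **BC**-*identifies* $f$ if all but finitely many conjectures compute $f$ [CS83]. It $\mathbf{Min}_\psi\mathbf{Ex}$-*identifies* $f$ if they converge to the least program for $f$ in the numbering $\psi$ [Fre75]. Section 3 gives the formal definitions.

No machine identifies all recursive functions, and in some Gödel numberings no machine finds minimal programs for infinitely many of them [Fre75]. The second failure disappears in *Kolmogorov numberings*, into which every computable numbering translates with a linear bound on indices. Every such numbering has an infinite minimally identifiable class [Fre91], and one class works for all of them [Jai95]. Freivalds and Jain [FJ95] showed that every Kolmogorov numbering separates finite identification, colearning and identification in the limit of minimal programs.

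The proofs in [FJ95] rest on counting. A uniformly given family of functions occupies a fixed proportion of a Kolmogorov numbering, and this leaves too little room for competing programs. The counting is used there to obtain infinite classes, but it suggests two quantitative questions. Among the functions that have a program below $m$, what proportion can a machine identify? How much of that proportion is lost when minimal programs are required?

The halting problem suggests an answer to the first question. For an optimal machine, every algorithm errs on some positive fraction of the halting questions at all large sizes. Yet for each $\varepsilon>0$, some algorithm errs on at most an $\varepsilon$ fraction at infinitely many sizes. See Schnorr [Sch74] and Bienvenu, Desfontaines and Shen [BDS16, Theorem 3.1]. One might therefore expect that, for each $\varepsilon$, some machine identifies all but an $\varepsilon$ fraction of the recursive functions at infinitely many sizes.

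Our main result is that this is false in every Kolmogorov numbering $\psi$.

* There is a class of positive lower density of which each machine identifies only finitely many members (Theorem 1). Consequently a single constant $\gamma>0$ bounds the failure rate of every machine from below, at all large sizes. Finite teams, probabilistic machines with a fixed positive success probability, and a fixed finite number of anomalies do not help (Corollary 1).
* Let $B$ be the busy beaver function relative to the halting problem. Some machine with index $O(x)$ identifies all functions with a program below $B(x)$. No machine with index at most $x$ beats $\gamma$ beyond $B(O(x^3))$ (Theorem 2).
* For every **Ex**-machine, another machine finds the minimal programs of nearly the same functions, at infinitely many sizes (Theorem 3). So the two criteria have the same supremum $\lambda_\psi$ of upper densities, and $0<\lambda_\psi<1$ (Corollary 2).

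Theorem 4 shows that $\lambda_\psi$ can be arbitrarily close to 0 or to 1. Theorem 5 shows that upper density cannot be replaced by lower density in Corollary 2. We do not determine whether **BC**-machines or teams can exceed $\lambda_\psi$.

The size of identifiable classes has been studied through effective measure and category [FFG+98]. Those notions do not count programs. Legg [Leg06] does consider program size, and shows that a total predictor for *all* sequences of complexity at most $n$ needs about $n$ bits. There is no such bound for identification in the limit, where any upper bound on the size of a program suffices [FW79].

Several tools below are borrowed. The random choice of when to risk an unbounded search is the "fireworks" method of Kurtz [Kur81] and Kautz [Kau91]; see [RS14] for an exposition. Lemma 1 runs this method with an approximation to the halting problem, in the spirit of [BMSV10]. Our distinction between dead and live strings is a form of the locking sequence argument [BB75, CS83]. Theorem 3 adapts the limit superior argument in [BDS16, Theorem 3.1(c)]. The new step is to combine a random prefix, which settles the behavior of any given machine with high probability, with a random time bound that has a finite seed and yields a *recursive* function.

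## 2 Notation

For background in recursion theory see [Rog67]. $N$ is the set of natural numbers and $\mathcal R$ is the class of total recursive functions. A function is *binary* if its values lie in $\{0,1\}$. We write $f[n]$ for the sequence $f(0),\ldots,f(n-1)$. For sequences, $|\sigma|$ is the length of $\sigma$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. A *string* is a finite binary sequence, and every string counts as an extension of itself. The symbols $\downarrow$ and $\uparrow$ mean defined and undefined. We take $\max(\emptyset)=0$.

A *computable numbering* is a uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$ of functions. It is a *Gödel numbering* if, for each computable numbering $\eta$, there is a recursive $h$ with $\psi_{h(i)}=\eta_i$ for all $i$. It is a *Kolmogorov numbering* if $h$ can always be chosen so that $h(i)<c(i+1)$ for a constant $c$. We fix a Kolmogorov numbering $\varphi$. The least $\psi$-index of $f$ is $\mathrm{MinProg}_\psi(f)$.

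$K$ is the halting problem, and $K_n$ is the part of it enumerated in $n$ steps. Every partial $K$-recursive function has a total recursive approximation that converges to it on its domain. We fix a Kolmogorov numbering $\varphi^K$ of the partial $K$-recursive functions, defined by relativizing the definition above, and put
$$B(x)=\max\{\varphi^K_i(0)\mid i\le x\ \wedge\ \varphi^K_i(0)\downarrow\}.$$

## 3 Learning Paradigms

**Definition 1.** A *learning machine* is a partial recursive map from finite sequences to $N$. The machine $\mathbf M_e$ is $\varphi_e$ under a fixed coding of sequences. We write $\mathbf M(f)\!\downarrow\,=p$ if $\mathbf M(f[n])$ is defined for all $n$ and equals $p$ for all but finitely many $n$.

### 3.1 Explanatory and Behaviorally Correct Identification

**Definition 2** [Gol67, CS83]. Let $f\in\mathcal R$ and $a\in N$.

(a) $f\in\mathbf{Ex}(\mathbf M)$ if $\mathbf M(f)\!\downarrow\,=p$ for some $p$ with $\varphi_p=f$.

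(b) $f\in\mathbf{BC}^a(\mathbf M)$ if $\mathbf M(f[n])$ is defined for all $n$ and, for all but finitely many $n$, the function $\varphi_{\mathbf M(f[n])}$ is undefined or different from $f$ on at most $a$ arguments. We write **BC** for $\mathbf{BC}^0$.

Clearly $\mathbf{Ex}(\mathbf M)\subseteq\mathbf{BC}(\mathbf M)$. A *team* is a finite set of machines, and it identifies $f$ if one of its members does.

We use two published facts in Corollary 1. First, a class identifiable by convergence to a program with finitely many anomalies ($\mathbf{Ex}^*$) is **BC**-identifiable [CS83]. Second, if a probabilistic machine **Ex**- or **BC**-identifies each member of a class with probability at least a fixed $p>0$, then a team identifies the class in the same sense [Pit89].

### 3.2 Minimal Identification

**Definition 3** [Fre75]. For $f\in\mathcal R$, we have $f\in\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)$ if $\mathbf M(f)\!\downarrow\,=\mathrm{MinProg}_\psi(f)$.

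### 3.3 Density

**Definition 4.** For a Gödel numbering $\psi$, let $\mathcal R_m=\{f\in\mathcal R\mid \mathrm{MinProg}_\psi(f)<m\}$. The *upper* and *lower density* of $\mathcal C\subseteq\mathcal R$ in $\psi$ are the limit superior and limit inferior, as $m\to\infty$, of
$$d_m(\mathcal C)=\frac{\mathrm{card}(\mathcal C\cap\mathcal R_m)}{\mathrm{card}(\mathcal R_m)}.$$

Always $\mathrm{card}(\mathcal R_m)\le m$. If $\psi$ is a Kolmogorov numbering, then for some $c$ the class $\mathcal R_m$ contains at least $\lfloor m/c\rfloor$ constant functions. So $\mathrm{card}(\mathcal R_m)=\Theta(m)$, and the constant functions have positive lower density.

The Kolmogorov property is needed for our main result. If we put $\varphi_j$ at index $2^j$ and the constant function $i$ at every other index $i$, we get a Gödel numbering in which the constant functions have density 1.

### 3.4 Challenges

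Write each $u\in N$ as $2^a(2e+1)-1$, and let $\mathcal C_u=\mathbf{BC}^a(\mathbf M_e)$. In particular $\mathcal C_{2e}=\mathbf{BC}(\mathbf M_e)$.

The *challenge* $\Gamma_u$ is the following partial recursive map on strings. Given $\tau$, compute $p=\mathbf M_e(\tau)$ and search for $a+1$ arguments $x\ge|\tau|$ with $\varphi_p(x)\downarrow$. Then output a string extending $\tau$ that is defined, and differs from $\varphi_p$, on all these arguments.

**Proposition 1.** *Let $f\in\mathcal C_u$ be binary. For all but finitely many $n$, the string $\Gamma_u(f[n])$ is defined and is not an initial segment of $f$.*

PROOF. For large $n$, the program $\mathbf M_e(f[n])$ is wrong or undefined on at most $a$ arguments. So the search succeeds, and $f$ cannot differ from this program at all the $a+1$ arguments found. ∎

**Definition 5.** A string is *$u$-dead* if it has no extension in the domain of $\Gamma_u$. It is *$u$-live* if it has no $u$-dead extension. It *decides* $u$ if it is $u$-dead or $u$-live.

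Both properties pass to extensions. Whether a string is $u$-dead can be decided with the oracle $K$, uniformly in $u$.

## 4 Results

We begin by constructing a computable numbering in which most functions defeat any given machine. Each function consists of a prefix, a copy of its index, and a tail. The prefix is likely to decide $u$. If the prefix is $u$-dead, the machine fails whatever follows. If it is $u$-live, the tail meets the challenge infinitely often. The construction does not know which case holds, and must still produce a total function with high probability.

Fix a rational $\delta$ with $0<\delta<1$. Let $L_u$ be the least power of two that is at least $(u+2)^2/\delta$. Then $\sum_u 1/L_u<\delta$. Let
$$r_u\in\{1,\ldots,L_u\},\qquad q_u\in\{0,\ldots,L_u-1\}\qquad(u\in N)$$
be independent and uniformly distributed. Let $w(n)$ be the largest $w$ with $\sum_{u<w}2\log_2L_u\le n$. Thus $n$ random bits supply $r_u$ and $q_u$ for all $u<w(n)$. The function $w$ is recursive, nondecreasing and unbounded.

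**Lemma 1.** *There is an algorithm that computes a string $\alpha_n$ of length $n$ from $n$ and $(r_u)_{u<w(n)}$, and there is an event $S$ with $\Pr(S)<\delta$, such that the numbers*
$$\epsilon(u,n)=\Pr(S\text{ does not occur and }\alpha_n\text{ does not decide }u)$$
*have the following properties.*

*(a) For each $u$, $\lim_n\epsilon(u,n)=0$.*

*(b) There is a partial $K$-recursive function $\nu$ such that, for each $u$, some $b\le(L_u+1)/\delta$ satisfies: $\nu(u,b)\downarrow$, and $\epsilon(u,n)\le\delta$ and $w(n)>u$ for all $n\ge\nu(u,b)$.*

PROOF. We first describe a process that uses the oracle $K$. It maintains a string $\alpha$, initially empty. For each $u$ it has a counter $k_u$, initially 0, and a string $\beta_u$.

Begin stage $s$

For $u=0,\ldots,s$ in turn, execute steps 1 and 2 provided that $k_u<r_u$ and either $k_u=0$ or $\beta_u$ has a $u$-dead extension of length at most $s$.

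1. Increase $k_u$ by one and let $\beta_u=\alpha$.
2. If now $k_u=r_u$, search for a $u$-dead extension of $\alpha$. When one is found, replace both $\alpha$ and $\beta_u$ by it, and let $k_u=r_u+1$.

End stage $s$

The string $\alpha$ only grows, and it extends every $\beta_u$ defined so far. Say that the process *stalls at $u$* if the search in step 2 for $u$ never ends. Let $S$ be the event that it stalls at some $u$.

Fix $u$ and all $r_v$ with $v\ne u$. Suppose that the process stalls at $u$ when $r_u=j$. At that moment $\alpha$ has no $u$-dead extension. If instead $r_u>j$, the process behaves identically up to this moment. It then sets $k_u=j$ and $\beta_u=\alpha$, and never again executes step 1 for $u$. So it does not stall at $u$. Hence at most one value of $r_u$ causes a stall at $u$, and $\Pr(S)\le\sum_u1/L_u<\delta$.

Suppose that $S$ does not occur. Then $k_u$ reaches a final value, and from then on $\beta_u$ is constant. If the final value is $r_u+1$, then $\beta_u$ is $u$-dead. Otherwise it is less than $r_u$ and step 1 is never triggered again, so $\beta_u$ is $u$-live. In both cases $\alpha$ decides $u$ from then on.

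We count computation steps so that each stage takes at least one step and $|\alpha|$ never exceeds the number of steps taken. Let $X_u(t)$ be the value of $k_u$ at the end of the last stage completed within $t$ steps, or 0 if there is none. It is an integer, is nondecreasing in $t$, and is at most $L_u+1$. Let $X_u$ be its limit. Since $X_u(t)$ depends only on $r_0,\ldots,r_t$, its expectation is a rational number computable from $u$, $t$ and $K$.

To compute $\alpha_n$, run the process for $n$ steps with $K_n$ in place of $K$, stopping early if stage $w(n)$ is reached. Take the value of $\alpha$ at the end of the last completed stage, or the empty string if there is none, and append zeros up to length $n$.

Only finitely many oracle queries occur in the first $t$ steps of the true process, over all choices of the $r_v$. So with $K$ we can compute a number $n(t)\ge t$ such that, for all $n\ge n(t)$, we have $w(n)>t$ and $K_n$ answers these queries correctly. For such $n$, the simulation is exact for $t$ steps. If moreover $S$ does not occur and $X_u(t)=X_u$, then $\alpha_n$ decides $u$. Therefore
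$$\epsilon(u,n)\le\Pr(X_u(t)<X_u)\le \mathrm E X_u-\mathrm E X_u(t)\qquad(n\ge n(t)).$$
The right side tends to 0 as $t\to\infty$. This proves (a).

For (b), compute $\nu(u,b)$ by searching for $t\ge u$ with $\mathrm E X_u(t)>b\delta$ and returning $n(t)$. We have $0<\mathrm E X_u\le L_u+1$. Take the largest integer $b$ with $b\delta<\mathrm E X_u$. Then the search succeeds, and $\mathrm E X_u-\mathrm E X_u(t)\le\delta$. ∎

**Lemma 2.** *There is an algorithm that, given strings $\alpha,z$ and a tuple $q=(q_u)_{u<w}$, computes a partial function $g$ extending $\alpha z$, with the following property. For each $\alpha$ and $w$ there is a set $Q$ of tuples, of probability greater than $1-2\delta$, such that for all $q\in Q$ and all $z$:*

*(a) $g$ is total and binary;*

*(b) $g\notin\mathcal C_u$ for every $u<w$ that $\alpha$ decides.*

PROOF. For $u<w$, let $t_u(y)$ be the least $t>y$, if there is one, with the following property:

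> Every string $\tau\supseteq\alpha$ with $|\tau|\le y$ has an extension $\rho$ such that $\Gamma_u(\rho)$ is computed within $t$ steps and has length at most $t$.

Since $|\rho|<|\Gamma_u(\rho)|$, the relation $t_u(y)\!\downarrow\,\le t$ is decidable. The function $t_u$ is nondecreasing and its domain is an initial segment of $N$. It is total if $\alpha$ is $u$-live. It depends on neither $q$ nor $z$.

Define *checkpoints* for $u$ by $x_0=0$ and $x_{i+1}=t_u(x_i)$, for as long as this is defined. They increase strictly. Let $i_u(y)$ be the largest $i$ such that $x_i$ is defined and at most $y$. The function $i_u$ is total and recursive, uniformly in $u$ and $\alpha$. Call $y$ *$u$-active* if $i_u(y)\equiv q_u\pmod{L_u}$, and let
$$T(y)=\max\bigl(\{y+1\}\cup\{t_u(y)\mid u<w\ \wedge\ y\text{ is }u\text{-active}\}\bigr).$$
Here $T(y)$ is undefined if one of the required values $t_u(y)$ is undefined.

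Let $Q$ be the set of $q$ for which $T$ is total. Suppose that $t_u$ is not total. Then there is a last checkpoint $x_I$, and all earlier checkpoints lie in the domain of $t_u$. So $t_u(y)\uparrow$ implies $i_u(y)\in\{I-1,I\}$. At most two values of $q_u$ make any such $y$ active. Thus $\Pr(q\notin Q)\le\sum_u2/L_u<2\delta$.

Let $\sigma_0=\alpha z$, and let $g$ be the union of the strings $\sigma_s$ defined below.

Begin stage $s$

1. Let $y_s=|\sigma_s|$ and compute $T(y_s)$. Call $u<w$ *available* if $t_u(y_s)\!\downarrow\,\le T(y_s)$.
2. If no $u$ is available, let $\sigma'=\sigma_s$. Otherwise choose an available $u$ that has been served least often so far. Find $\rho\supseteq\sigma_s$ with $|\Gamma_u(\rho)|\le T(y_s)$, and let $\sigma'=\Gamma_u(\rho)$. We say that $u$ is *served*.
3. Obtain $\sigma_{s+1}$ by appending zeros to $\sigma'$ up to length $T(y_s)$.

End stage $s$

Suppose that $q\in Q$. Then every stage ends and $y_{s+1}=T(y_s)>y_s$, which proves (a). For (b), let $u<w$ be decided by $\alpha$.

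*Case 1: $\alpha$ is $u$-dead.* Then $\Gamma_u(g[n])\uparrow$ for all $n\ge|\alpha|$. By Proposition 1, $g\notin\mathcal C_u$.

*Case 2: $\alpha$ is $u$-live.* Then $t_u$ is total and there are infinitely many checkpoints. We claim that $u$ is available infinitely often.

Suppose that it is unavailable at all stages $s\ge s_0$. For such $s$, put $i=i_u(y_s)$. Since $y_s<x_{i+1}$,
$$y_{s+1}=T(y_s)<t_u(y_s)\le t_u(x_{i+1})=x_{i+2}.$$
Hence $i_u(y_{s+1})\le i_u(y_s)+1$. Also $i_u(y_s)$ tends to infinity, so it takes every sufficiently large value. Thus $y_s$ is $u$-active for some $s\ge s_0$. But then $T(y_s)\ge t_u(y_s)$ and $u$ is available, a contradiction.

It follows that $u$ is served infinitely often. Indeed, suppose that it is served only $j$ times. Whenever $u$ is available, step 2 serves a number that has so far been served at most $j$ times, and this can happen at most $w(j+1)$ times.

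Each service of $u$ at a stage $s$ gives an $n\ge y_s$ such that $\Gamma_u(g[n])$ is an initial segment of $g$. By Proposition 1, $g\notin\mathcal C_u$. ∎

Let *level $n$* be the set of indices $i$ with $2^n\le i<2^{n+1}$.

**Lemma 3.** *There is a computable numbering $\eta$ with the following properties.*

*(a) Distinct indices on the same level give distinct functions.*

*(b) There is a set $G$ that contains at least $(1-4\delta)2^n$ indices of level $n$ for all large $n$, such that $\mathcal H=\{\eta_i\mid i\in G\}$ consists of total binary functions and $\mathcal H\cap\mathcal C_u$ is finite for every $u$.*

*(c) For $u$ and $b$ as in Lemma 1(b) and all $n\ge\nu(u,b)$, at least $(1-4\delta)2^n$ indices of level $n$ give total functions outside $\mathcal C_u$.*

PROOF. Let $\eta_0$ be the empty function. An index $i$ of level $n$ has binary expansion $1z$ with $|z|=n$. Read $(r_u,q_u)_{u<w(n)}$ from disjoint blocks of $z$. Compute $\alpha_n$ by Lemma 1, and let $\eta_i$ be the function that Lemma 2 gives for $\alpha_n$, $z$ and $q$. The values of $\eta_i$ at $n,\ldots,2n-1$ spell $z$. This proves (a).

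Let $U\subseteq\{0,\ldots,w(n)-1\}$, and choose $z$ uniformly. The tuple $q$ is independent of $\alpha_n$, and the set $Q$ in Lemma 2 does not depend on $z$. So $\eta_i$ is total, binary and outside $\bigcup_{u\in U}\mathcal C_u$ with probability at least
$$1-\delta-2\delta-\sum_{u\in U}\epsilon(u,n).$$
Taking $U=\{u\}$ gives (c).

By Lemma 1(a), there are $n_0<n_1<\cdots$ such that, for $n\ge n_v$, this bound applies to $U=\{0,\ldots,v\}$ and is at least $1-4\delta$. For $n_v\le n<n_{v+1}$, put into $G$ all indices of level $n$ that give total binary functions outside $\mathcal C_0\cup\cdots\cup\mathcal C_v$. Then every member of $\mathcal H\cap\mathcal C_u$ comes from a level below $n_u$. This proves (b). ∎

The index $i$ is written into $\eta_i$, but its position is not marked, so a machine cannot simply read it off. We make no claim that $G$ is effective.

**Theorem 1.** *For every Kolmogorov numbering $\psi$ there are $\gamma>0$ and a class $\mathcal H$ of binary recursive functions, of lower density greater than $\gamma$ in $\psi$, such that $\mathcal H\cap\mathbf{BC}^a(\mathbf M)$ is finite for every machine $\mathbf M$ and every $a\in N$.*

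PROOF. Take $\eta$ and $\mathcal H$ from Lemma 3 with $\delta=1/8$. Choose an integer $c$ such that each $\eta_i$ has a $\psi$-index below $c(i+1)$.

Given a large $m$, choose $n$ with $c2^{n+1}\le m<c2^{n+2}$. Level $n$ supplies at least $2^{n-1}>m/(8c)$ distinct members of $\mathcal H$, and they all lie in $\mathcal R_m$. Since $\mathrm{card}(\mathcal R_m)\le m$, the lower density of $\mathcal H$ is at least $1/(8c)$. Let $\gamma=1/(9c)$. ∎

**Corollary 1.** *Let $\psi$ and $\gamma$ be as in Theorem 1. Then $d_m(\mathcal C)\le1-\gamma$ for all sufficiently large $m$ whenever*

*(a) $\mathcal C$ is identified by a team in the sense of $\mathbf{Ex}$, $\mathbf{Ex}^*$ or $\mathbf{BC}^a$, for some $a\in N$; or*

*(b) a probabilistic machine $\mathbf{Ex}$- or $\mathbf{BC}$-identifies every member of $\mathcal C$ with probability at least some fixed $p>0$.*

PROOF. By the facts in Section 3.1, $\mathcal C$ is contained in a finite union of classes $\mathcal C_u$. So it contains only finitely many members of $\mathcal H$, while $\mathrm{card}(\mathcal R_m)\to\infty$. ∎

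The restriction to a fixed number of anomalies is necessary. If each conjecture may have any finite number of them, one machine identifies all of $\mathcal R$ (Harrington; see [CS83]).

We next ask how large "sufficiently large" is for a given machine.

**Theorem 2.** *Let $\psi$ be a Kolmogorov numbering and let $\gamma$ be the constant from the proof of Theorem 1. There is a constant $d$ such that:*

*(a) for all $e$ and all $m\ge B(d(e+1)^3)$, we have $d_m(\mathbf{BC}(\mathbf M_e))\le1-\gamma$;*

*(b) for all $x$ there is an $e\le d(x+1)$ with $\mathcal R_{B(x)}\subseteq\mathbf{Ex}(\mathbf M_e)$.*

PROOF. (a) Keep $\delta=1/8$ and the constant $c$ from the proof of Theorem 1. Let $u=2e$ and take $b$ from Lemma 1(b). By Lemma 3(c) and the counting in that proof, the conclusion holds for all
$$m\ge c\,2^{\nu(u,b)+1}.$$

List the pairs $(u,b)$ with $b\le8(L_u+1)$ in lexicographic order. Since $L_u=O((u+1)^2)$, our pair has position $O((e+1)^3)$ in this list. The displayed bound is a partial $K$-recursive function of that position. It therefore equals $\varphi^K_i(0)$ for some $i=O((e+1)^3)$, which gives (a).

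(b) This is the amalgamation argument of Freivalds and Wiehagen [FW79], applied to a bound computed in the limit. The case $B(x)=0$ is trivial. Otherwise choose $i\le x$ with $\varphi^K_i(0)=B(x)$.

On input $f[n]$, the machine computes the $n$-th approximation $m$ to $\varphi_i^K(0)$. It forms the set $A$ of those $j<m$ for which no computation of $\psi_j$ on an argument below $n$ contradicts $f[n]$ within $n$ steps. It outputs a program, determined by $A$, that runs all $\psi_j$ with $j\in A$ in parallel and returns the first value found.

For large $n$, we have $A=\{j<B(x)\mid\psi_j\subseteq f\}$. If $f\in\mathcal R_{B(x)}$, this set contains a program for $f$, so the machine **Ex**-identifies $f$. The machine is given uniformly in $i$, and so has a $\varphi$-index $O(i+1)$. ∎

Thus, up to a constant factor in program length, beating $\gamma$ at size $m$ or beyond is as hard as identifying all of $\mathcal R_m$. Both amount to describing an upper bound for $m$ with the help of $K$.

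We now turn to the cost of minimality.

**Theorem 3.** *Let $\psi$ be a Gödel numbering, $\mathbf M$ a machine, $\varepsilon>0$, and $J\subseteq N$ any infinite set. There is a machine $\mathbf M'$ such that, for infinitely many $m\in J$,*
$$\mathrm{card}\bigl((\mathbf{Ex}(\mathbf M)\cap\mathcal R_m)-\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M')\bigr)\le\varepsilon m.$$

PROOF. By the usual delay of conjectures we may assume that $\mathbf M$ is total [OSW86].

Write $p(j)=p$ if there is an $n$ such that $\psi_j[n]$ is defined and $\mathbf M(\psi_j[n'])=p$ for every $n'\ge n$ for which $\psi_j[n']$ is defined. This determines a partial $K$-recursive function of $j$. Let $Z$ be the set of $j$ such that $p(j)\downarrow$ and, on some argument, $\psi_j$ and $\varphi_{p(j)}$ do not both converge to the same value. The set $Z$ is r.e. in $K$. Fix a $K$-recursive enumeration $(Z_s)$ of it. If $\psi_j\in\mathbf{Ex}(\mathbf M)$, then $p(j)=\mathbf M(\psi_j)$ and $j\notin Z$.

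Choose an integer $\ell\ge1$ and a rational $\kappa>0$ with $2(2^{1-\ell}+\kappa)\le\varepsilon$. Choose $b<\ell$ such that $\lceil\log_2m\rceil\equiv b\pmod\ell$ for infinitely many $m\in J$. Put $m_k=2^{b+k\ell}$ for $k\ge0$, and $m_{-1}=0$. Then
$$I=\{k\ge1\mid(\exists m\in J)[m\le m_k<2m]\}$$
is infinite.

Let $\theta_k=\mathrm{card}(\{j\in Z\mid j<m_k\})/m_k$. Choose a rational $\theta$ with
$$\theta<\limsup_{k\in I}\theta_k<\theta+\kappa.$$
Infinitely many $k\in I$ satisfy $\theta<\theta_k<\theta+\kappa$. Call them *good*. The machine $\mathbf M'$ will use $\ell$, $b$ and $\theta$, but not $J$ or $I$.

Let $s_k$ be the first $s$, if there is one, at which $Z_s$ has at least $\theta m_k$ elements below $m_k$. An index $j$ with $m_{k-1}\le j<m_k$ *claims* $p$ if

1. $s_k$ exists and $j\notin Z_{s_k}$;
2. $p(j)=p$; and
3. $\psi_{j'}\ne\varphi_p$ for every $j'<j$.

The set of claims is r.e. in $K$, since inequality of partial recursive functions is r.e. in $K$. Each index claims at most one $p$. Let $\mu(p)$ be the first index found to claim $p$. On input $f[n]$, the machine $\mathbf M'$ outputs the $n$-th approximation to $\mu(\mathbf M(f[n]))$. If $\mathbf M(f)\!\downarrow\,=p$ and $\mu(p)\downarrow$, then $\mathbf M'(f)\!\downarrow\,=\mu(p)$.

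Let $k$ be good. Suppose that $f\in\mathbf{Ex}(\mathbf M)$ and that $j=\mathrm{MinProg}_\psi(f)$ satisfies $m_{k-1}\le j<m_k$. Put $p=\mathbf M(f)$. Then $j$ claims $p$, so $\mathbf M'$ converges to $j$ on $f$ unless another index $j'$ also claims $p$.

By condition 3, such a $j'$ is less than $j$. Hence $\psi_{j'}\ne f=\varphi_p$, and so $j'\in Z$. By condition 1, either $j'<m_{k-1}$ or $j'\in Z-Z_{s_k}$. As $k$ is good, fewer than $\kappa m_k$ indices below $m_k$ lie in $Z-Z_{s_k}$. Moreover $j'$ determines $f$, because $f=\varphi_{p(j')}$.

So at most $m_{k-1}+\kappa m_k$ such functions $f$ are missed by $\mathbf M'$. At most $m_{k-1}$ further functions have minimal programs below $m_{k-1}$. For $m\in J$ with $m\le m_k<2m$, the total is at most
$$(2^{1-\ell}+\kappa)\,m_k\le\varepsilon m.$$
There are infinitely many good $k$, and the theorem follows. ∎

For a Kolmogorov numbering $\psi$, let $\lambda_\psi$ be the supremum, over all machines $\mathbf M$, of the upper density of $\mathbf{Ex}(\mathbf M)$.

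**Corollary 2.** *For every Kolmogorov numbering $\psi$, the supremum of the upper densities of the classes $\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)$ equals $\lambda_\psi$. Moreover $0<\lambda_\psi<1$.*

PROOF. A minimally identifiable class is **Ex**-identifiable, so the supremum is at most $\lambda_\psi$. For the converse, apply Theorem 3 to a set $J$ along which $d_m(\mathbf{Ex}(\mathbf M))$ tends to its limit superior. Since $\mathrm{card}(\mathcal R_m)=\Theta(m)$, the loss in upper density is $O(\varepsilon)$, and $\varepsilon$ is arbitrary.

The constant functions give $\lambda_\psi>0$. Corollary 1 gives $\lambda_\psi\le1-\gamma$. ∎

The same argument shows that every **Ex**-identifiable class of positive upper density has minimally identifiable subclasses of almost the same upper density. Applied to the constant functions, it recovers Freivalds' infinite class.

No bound on $\lambda_\psi$ stronger than that in Corollary 2 holds for all Kolmogorov numberings.

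**Theorem 4.** *Let $\varepsilon>0$.*

*(a) There is a Kolmogorov numbering $\psi$ in which some class of lower density at least $1-\varepsilon$ has finite intersection with every $\mathbf{BC}^a(\mathbf M)$. In particular $\lambda_\psi\le\varepsilon$.*

*(b) There is a Kolmogorov numbering $\psi$ with $\lambda_\psi\ge1-\varepsilon$.*

PROOF. (a) Choose $\delta\le1/16$ and $k\ge8$ with $8(1/k+8\delta)\le\varepsilon$. Take $\eta$, $G$ and $\mathcal H$ from Lemma 3. Let $\psi_{kj}=\varphi_j$, and let $\psi_i=\eta_i$ when $k$ does not divide $i$. This is a Kolmogorov numbering.

The minimal program of a function outside $\mathcal H$ is a multiple of $k$ or lies outside $G$. The levels that begin below $m$ have fewer than $2m$ indices in all. Hence
$$\mathrm{card}(\mathcal R_m-\mathcal H)\le(1/k+8\delta)m+O(1).$$

For large $m$, choose $n$ with $2^{n+1}\le m<2^{n+2}$. Level $n$ contains at least $\frac34 2^n-\frac18 2^n-1\ge2^{n-1}$ members of $G$ that are not multiples of $k$. They give distinct total functions, so $\mathrm{card}(\mathcal R_m)>m/8$. Thus $\mathcal H$ has lower density at least $1-\varepsilon$.

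(b) For $k\ge2$, let $\psi_{kj}=\varphi_j$, and let every other $\psi_i$ be the constant function $i$. The constant functions have lower density at least $1-1/(k-1)$ in this Kolmogorov numbering. Take $k$ large. ∎

In every Kolmogorov numbering some **Ex**-identifiable class has positive lower density. Our last result shows that this can fail for minimal identification.

**Theorem 5.** *There is a Kolmogorov numbering $\psi$ in which $\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M)$ has lower density 0 for every machine $\mathbf M$.*

PROOF. We diagonalize on long blocks of indices, in the manner of [Fre75]. Let $e(k)$ be a recursive sequence in which every number occurs infinitely often. Let $\psi_0$ be empty and let $\psi_{2j+1}=\varphi_j$. For $k\ge1$ and $k!\le j<(k+1)!$, let
$$\psi_{2j}(x)=\begin{cases}\varphi_j(x),&\text{if }(\exists n>x)[\varphi_j[n]\text{ is defined and }\mathbf M_{e(k)}(\varphi_j[n])\!\downarrow\,\ne2j];\\ \uparrow,&\text{otherwise.}\end{cases}$$
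Then $\psi$ is a Kolmogorov numbering, and $\psi_{2j}=\varphi_j$ whenever $\psi_{2j}$ is total.

Suppose that $f\in\mathcal R$ and that $j=\mathrm{MinProg}_\varphi(f)$ lies in the block $k!\le j<(k+1)!$. If $\mathbf M_{e(k)}$ converges on $f$ to $2j$, then $\mathrm{MinProg}_\psi(f)=2j+1$. If it converges to any other number, then $\mathrm{MinProg}_\psi(f)=2j$. So $f\notin\mathbf{Min}_\psi\mathbf{Ex}(\mathbf M_{e(k)})$.

For $m=2(k+1)!$, it follows that $\mathbf M_{e(k)}$ minimally identifies at most $k!$ members of $\mathcal R_m$. This is a fraction $O(1/k)$ of $\mathcal R_m$. Every machine occurs as $\mathbf M_{e(k)}$ for arbitrarily large $k$, which proves the theorem. ∎
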